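\documentclass[11pt]{amsart}
\usepackage[a4paper,left=2cm,right=2cm,bottom=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\newcommand{\step}[1]{\vspace{2mm}\noindent\textbf{\textit{#1}}}

\begin{document}
\title[The Minkowski problem for Cheeger sets]{The Minkowski problem for Cheeger sets and for differences of area measures}
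\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We classify the Cheeger sets of convex bodies in every dimension $n\ge2$. Up to translations, they correspond bijectively, through the first variation of the Cheeger constant, to the centered measures on the unit sphere that are not concentrated on a great subsphere. This is deduced from an extension of Minkowski's existence and uniqueness theorem. Given constants $c_0,\dots,c_{n-2}\ge0$, not all zero, every finite, nonnegative and centered measure equals $S_{n-1}(K,\cdot)-\sum_j c_jS_j(K,\cdot)$ for some convex body $K$, where the $S_j$ are the area measures. The body is unique up to translations among limits of smooth bodies for which this difference is nonnegative. This restriction is necessary in general, and superfluous for measures with positive density. No symmetry is assumed, and smooth positive data give smooth solutions. The main tool is a sharp inequality for mixed volumes, proved by lifting $K$ to $\R^{n+1}$. We also find the equality cases in the Brunn--Minkowski inequality for the Cheeger constant of convex bodies.
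\end{abstract}

\maketitle

\section{Introduction}

Throughout the paper, $n\ge2$ and $\K^n$ is the class of convex bodies of $\R^n$, that is, compact convex sets with non-empty interior. The \emph{Cheeger constant} of $\Om\in\K^n$ is
$$h(\Om):=\inf\left\{\frac{P(E)}{|E|}\ \Big|\ E\subset\Om,\ |E|>0\right\},$$
where $P$ is the perimeter and $|\cdot|$ the volume. Alter and Caselles \cite{AC} proved that there is exactly one minimizer $C^\Om$, the \emph{Cheeger set} of $\Om$, and that it is convex and of class $C^{1,1}$.\vspace{2mm}

In the plane, Kawohl and Lachand-Robert \cite{KLR} showed that convex Cheeger sets are the parallel bodies $L+rB$, where $L\in\K^2$, $B$ is the unit ball and $|L|=\pi r^2$. They are thus parametrized by a convex body $L$ that can be chosen freely. In higher dimensions, Alter, Caselles and Chambolle \cite{ACC} gave a test for a given body: $C\in\K^n$ is its own Cheeger set if and only if it is $C^{1,1}$ and the sum $H$ of its principal curvatures is at most $P(C)/|C|$. Domains of revolution are studied in \cite{BP}. To our knowledge, no parametrization of convex Cheeger sets valid in all dimensions has been given.\vspace{2mm}

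Our starting point is a formula of Ftouhi \cite{Ft} for the derivative of $h$ along parallel bodies:
\begin{equation}\label{eq:ftouhi}
\frac{d}{dt}\Big|_{t=0^+}h(\Om+tB)=-\frac1{|C^\Om|}\int_{\partial C^\Om}\big(h(\Om)-H\big)\,d\Ha^{n-1}.
\end{equation}
For the volume, the corresponding derivative is the mass of the surface area measure, and Minkowski's theorem says that this measure parametrizes convex bodies. This suggests localizing \eqref{eq:ftouhi}.

\begin{definition}
Let $\Om\in\K^n$ and let $\nu$ be the outer unit normal of $C^\Om$. The \emph{Cheeger measure} of $\Om$ is defined on Borel sets $Y\subset\Sp^{n-1}$ by
$$m_\Om(Y):=\frac1{|C^\Om|}\int_{\nu^{-1}(Y)}\big(h(\Om)-H\big)\,d\Ha^{n-1}.$$
\end{definition}

The analogous measures have been prescribed by Jerison \cite{Je1,Je2} for the capacity and the first Dirichlet eigenvalue, and by Colesanti and Fimiani \cite{CF} for the torsional rigidity. Our first result solves this problem for the Cheeger constant. We write $p_K(u):=\max_{x\in K}x\cdot u$ for the support function of $K$. Unless otherwise stated, measures on $\Sp^{n-1}$ are finite and nonnegative, and $m$ is called \emph{centered} if $\int u\,dm(u)=0$.

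\begin{theorem}\label{th:cheeger}
A measure $m$ on $\Sp^{n-1}$ is the Cheeger measure of a convex body if and only if it is centered and not concentrated on a great subsphere. In this case:
\begin{itemize}
\item[(i)] The functional $E\longmapsto \frac{P(E)}{|E|}+\int p_E\,dm$ has a minimizer $C_m$ in $\K^n$, unique up to translations.
\item[(ii)] A body $\Om\in\K^n$ satisfies $m_\Om=m$ if and only if, after a translation,
$$C_m\subset\Om\subset\{x\in\R^n\ |\ x\cdot u\le p_{C_m}(u)\ \text{for all}\ u\in\supp m\},$$
and then $C^\Om=C_m$. In particular, $m\longmapsto C_m$ is a bijection onto the family of Cheeger sets of convex bodies, taken up to translations.
\item[(iii)] If $m$ has a positive $C^\infty$ density, then $\partial C_m$ is $C^\infty$ with positive principal curvatures.
\end{itemize}
\end{theorem}

For $n=2$, the measure $m_\Om$ is a multiple of the surface area measure of the body $L$ above, so this is the parametrization of \cite{KLR}. In general, $m_\Om$ is a weighted \emph{difference} of the two top area measures of $C^\Om$. We prove that Minkowski's theorem holds for a whole class of such differences.\vspace{2mm}

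Let $S(K)$ be the surface area measure of $K\in\K^n$. The Steiner formulas
\begin{equation}\label{eq:steiner}
|K+tB|=\sum_{k=0}^{n}t^k\,v_k(K),\qquad S(K+tB)=\sum_{k=0}^{n-1}t^k\,\Sigma_k(K)
\end{equation}
define multiples $v_k$ of the quermassintegrals, with $v_1=P$, and multiples $\Sigma_k(K)=\binom{n-1}{k}S_{n-1-k}(K,\cdot)$ of the area measures. We fix constants $a_1,\dots,a_{n-1}\ge0$, not all zero, and set
$$F:=\sum_{k=1}^{n-1}a_k\sigma_k,\qquad G(K):=\sum_{k=1}^{n-1}a_kv_k(K),\qquad \mu_K:=S(K)-\sum_{k=1}^{n-1}a_k\Sigma_k(K),$$
where $\sigma_k$ is the $k$-th elementary symmetric function. We call $K$ \emph{smooth} if $\partial K$ is $C^\infty$ with positive principal curvatures $\kappa=(\kappa_1,\dots,\kappa_{n-1})$. The signed measure $\mu_K$ then has density $(1-F(\kappa))/(\kappa_1\cdots\kappa_{n-1})$.

\begin{definition}
A body $K\in\K^n$ is \emph{admissible} if it is a Hausdorff limit of smooth bodies with $F(\kappa)\le1$. The class of admissible bodies is denoted by $\A$.
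\end{definition}

For $F=\sigma_1$, these are exactly the convex bodies of class $C^{1,1}$ with $H\le1$, see Lemma \ref{lem:admissible}. Our main result is the following.

\begin{theorem}\label{th:minkowski}
For every centered measure $\mu$ on $\Sp^{n-1}$, there is an admissible body $K$, unique up to translations, such that
\begin{equation}\label{eq:minkowski}
S(K)-\sum_{k=1}^{n-1}a_k\Sigma_k(K)=\mu.
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] The map $K\longmapsto\mu_K$ is a homeomorphism from $\A$, modulo translations, onto the set of centered measures with the weak topology.
\item[(ii)] If $\mu$ has a positive $C^\infty$ density, then $K$ is smooth.
\item[(iii)] If $a_{n-1}>0$, or if the absolutely continuous part of $\mu$ has an almost everywhere positive density, then uniqueness holds in the whole class $\K^n$.
\end{itemize}
\end{theorem}

Some remarks help to situate this statement:
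\begin{itemize}
\item In terms of the support function, \eqref{eq:minkowski} belongs to a class of elliptic equations introduced by Krylov \cite{Kr}. The closest earlier work is that of Guan and Zhang \cite{GZ}, which is motivated by the problem of prescribing linear combinations of area measures. They treat a wider class of equations, with variable coefficients, and obtain existence on the sphere for smooth data under a group invariance assumption. For a related uniqueness question of Firey, see \cite{CM}.
\item For $n\le3$, passing to a parallel body turns \eqref{eq:minkowski} into the classical Minkowski problem. For $n=3$ this is Bonnet's correspondence, used in \cite{AS} to construct capillary surfaces. For $n\ge4$ there is in general no such reduction.
\item The main point is uniqueness. Because of the minus sign in \eqref{eq:minkowski}, the Alexandrov--Fenchel inequalities for the separate terms act in opposite directions. In fact, uniqueness can fail outside $\A$, see Section \ref{ss:cap}.
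\end{itemize}
\vspace{2mm}

Both theorems come from a sharp inequality, which plays the role of Minkowski's first inequality.

\begin{theorem}\label{th:inequality}
For every $C\in\A$ and every $E\in\K^n$, we have
\begin{equation}\label{eq:main}
\frac{G(E)}{|E|}-\frac{G(C)}{|C|}+\frac1{|C|}\int(p_E-p_C)\,d\mu_C\ \ge\ \left(1-\frac{G(C)}{|C|}\right)\log\frac{|E|}{|C|},
\end{equation}
with equality if and only if $E$ is a translate of $C$.
\end{theorem}

The proof has two ingredients:
\begin{itemize}
\item Following Gromov \cite{Gr} and Alesker, Dar and Milman \cite{ADM}, we write mixed volumes as integrals of mixed discriminants of Hessians, and we choose the potential of $E$ by optimal transport. Inequality \eqref{eq:main} then holds pointwise, provided the potential of $C$ satisfies a real version of the \emph{cone condition} of K\"ahler geometry \cite{SW,CS}.
\item The new ingredient is an explicit construction of such a potential. We realize $C$ as the projection of a body of $\R^{n+1}$ on which \emph{any} $n-1$ of the $n$ principal curvatures satisfy $F\le1$. This body is a version of the hyperbolic convex hull of a set at infinity \cite{EM}, although no hyperbolic geometry is needed below.
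\end{itemize}
\vspace{2mm}

\textbf{Outline of the paper:} Section \ref{s:notations} collects the notation and three preliminary lemmas. In Section \ref{s:proofs}, we construct the lifted body and prove Theorems \ref{th:inequality}, \ref{th:minkowski} and \ref{th:cheeger}, in this order. Section \ref{s:discussion} explains why admissibility is needed, and gives applications to Minkowski sums and to contact surfaces. Section \ref{s:general} treats Cheeger problems for the other quermassintegrals and an inequality of Alexandrov--Fenchel type.

\section{Notation and preliminaries}\label{s:notations}

We refer to \cite{Sch} for the standard facts of convex geometry used below.
\begin{itemize}
\item The numbers $v_k(K)$ and the measures $\Sigma_k(K)$ are continuous in $K$, and each $\Sigma_k(K)$ is centered. Hence $\mu_K$ is nonnegative and centered for $K\in\A$. For $0\le k\le n-1$ and every compact convex set $E$,
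\begin{equation}\label{eq:variation}
\frac{d}{ds}\Big|_{s=0^+}v_k(K+sE)=\int p_E\,d\Sigma_k(K),\qquad \int p_K\,d\Sigma_k(K)=(n-k)\,v_k(K).
\end{equation}
\item By Alexandrov's theorem, $p_K$ is twice differentiable at almost every unit vector $u$. We denote by $W_K(u)$ the restriction of the quadratic form $D^2p_K(u)$ to $u^\perp$. For smooth $K$, its eigenvalues are the $1/\kappa_i$. In general, the absolutely continuous part of $\Sigma_k(K)$ has density $\sigma_{n-1-k}(W_K)$, see \cite{Hug}. Symmetric functions of a matrix are always evaluated on its eigenvalues.\vspace{1mm}
\item $\Gamma$ is the set of positive definite matrices $W$ of size $n-1$ with $F(W^{-1})\le1$. The function $W\longmapsto F(W^{-1})$ is nonincreasing and blows up as $W$ approaches a singular matrix. It is convex, being a convex symmetric function of the eigenvalues \cite{Da}. Therefore
\begin{equation}\label{eq:gamma}
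\Gamma\ \text{is closed, convex, invariant under orthogonal conjugation, and}\ \ W'\ge W\in\Gamma\ \Rightarrow\ W'\in\Gamma.
\end{equation}
\item $\widehat\Gamma$ is the set of quadratic forms in dimension $n$ whose restriction to every hyperplane belongs to $\Gamma$. These forms are positive definite, and $\widehat\Gamma$ also has the properties \eqref{eq:gamma}.\vspace{1mm}
\item The first variation of the Cheeger ratio gives $H\le h(\Om)$ almost everywhere on $\partial C^\Om$, with equality in the interior of $\Om$, see \cite{AC,ACC}. At a point of $\partial C^\Om\cap\partial\Om$, the tangent hyperplane of $C^\Om$ supports $\Om$. Thus
\begin{equation}\label{eq:contact}
p_\Om=p_{C^\Om}\quad\text{on}\ \supp m_\Om.
\end{equation}
\end{itemize}

Given a compact convex set $D\subset\R^N$ and $\eps>0$, we define $D^\eps$ by
$$p_{D^\eps}(x):=\int_{SO(N)}p_D(\theta x)\,\eta_\eps(\theta)\,d\theta,$$
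where $\eta_\eps$ is a smooth probability density supported in $\{\|\theta-\Id\|\le\eps\}$. This function is $C^\infty$ away from the origin. If $D$ lies in the ball of radius $d$ centered at the origin, so does $D^\eps$, and their Hausdorff distance is at most $d\eps$.

\begin{lemma}\label{lem:smoothing}
Let $(N,\Gamma')$ be $(n,\Gamma)$ or $(n+1,\widehat\Gamma)$. If $W_D\in\Gamma'$ almost everywhere, then $D^\eps$ is smooth and $W_{D^\eps}\in\Gamma'$ everywhere.
\end{lemma}
\begin{proof}
Fix a unit vector $u$. The second difference quotients of $p_D$ are nonnegative, so Fatou's lemma gives
$$\forall v\in u^\perp,\qquad W_{D^\eps}(u)[v,v]\ge\int_{SO(N)}W_D(\theta u)[\theta v,\theta v]\,\eta_\eps(\theta)\,d\theta.$$
The right-hand side is an average of elements of $\Gamma'$, and we conclude by \eqref{eq:gamma}.
\end{proof}

\begin{lemma}\label{lem:admissible}
Let $K\in\K^n$.
\begin{itemize}
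\item[(i)] Assume that $\mu_K\ge0$, and let $f$ be the density of its absolutely continuous part. If $f+a_{n-1}>0$ almost everywhere, then $K\in\A$.
\item[(ii)] Let $F=\sigma_1/h$ with $h>0$. Then $K\in\A$ if and only if $K$ is of class $C^{1,1}$ and $H\le h$ almost everywhere. In this case, $\mu_K$ is the image of $(1-H/h)\Ha^{n-1}|_{\partial K}$ under the normal map $\nu$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Almost everywhere, $\det W_K=f+\sum_k a_k\sigma_{n-1-k}(W_K)\ge f+a_{n-1}>0$. Dividing by $\det W_K$ gives $W_K\in\Gamma$, and Lemma \ref{lem:smoothing} applies.

(ii) Let $K$ be $C^{1,1}$ with $H\le h$. The Lipschitz map $\nu$ sends null sets to null sets. So, for almost every $u$, the subdifferential of $p_K$ is differentiable at $u$, the map $\nu$ is differentiable at $x=\nabla p_K(u)$, and $H(x)\le h$. Since these two maps are inverse to each other, $D\nu(x)W_K(u)=\Id$. Hence $W_K(u)\in\Gamma$, and $K\in\A$ by Lemma \ref{lem:smoothing}.

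Conversely, a smooth body with $H\le h$ has $W\ge\Id/h$, so it has $B/h$ as a Minkowski summand. A limit of such bodies has the same summand and is therefore $C^{1,1}$. The bound on $H$ passes to the limit by the weak continuity of curvature measures. The formula for $\mu_K$ follows from \eqref{eq:steiner} and the area formula for $x\longmapsto x+t\nu(x)$.
\end{proof}

We call $\varphi\in C^2(\R^n)$ a \emph{potential} of $K\in\K^n$ if $D^2\varphi>0$ and $\varphi(s\xi)/s\to p_K(\xi)$ as $s\to+\infty$, for every $\xi$. The next lemma is known \cite{Gr,ADM}.

\begin{lemma}\label{lem:transport}
\begin{itemize}
\item[(i)] If $\varphi_i$ is a potential of $K_i$ and $t_i\ge0$, then $\big|\sum_i t_iK_i\big|=\int_{\R^n}\det\big(\sum_i t_iD^2\varphi_i\big)\,d\xi$.
\item[(ii)] If $E\in\K^n$ and $g\in C^\infty(\R^n)$ is positive with $\int g=|E|$, then $E$ has a potential $\psi$ with $\det D^2\psi=g$.
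\end{itemize}
\end{lemma}

Indeed, the gradient of a potential of $K$ is a diffeomorphism onto the interior of $K$ \cite[Theorems 13.3 and 26.5]{Ro}, and potentials add under Minkowski addition. This gives (i). In (ii), $\nabla\psi$ is the Brenier map from $g\,d\xi$ to the Lebesgue measure on $E$. Its regularity is Caffarelli's theorem, in the form given in \cite[Section 1]{ADM} or \cite{CEF}.

\section{Proofs of the main theorems}\label{s:proofs}

\subsection{Lifting an admissible body}

For $C\in\K^n$ and $(\xi,y)\in\R^n\times\R$, we set
\begin{equation}\label{eq:lift}
\widehat p(\xi,y):=\sup\Big\{\sum_i t_i\,p_C(\xi+yw_i)\ \Big|\ t_i\ge0,\ \sum_i t_i=1,\ \sum_i t_iw_i=0,\ \sum_i t_i|w_i|^2\le1\Big\},
\end{equation}
where the sums are finite and $w_i\in\R^n$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:upper}
p_C\le R\,|\cdot|\ \ \text{on}\ \R^n\quad\Longrightarrow\quad\widehat p\le R\,|\cdot|\ \ \text{on}\ \R^{n+1}.
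\end{equation}
Thus $\widehat p$ is a finite supremum of sublinear functions. It is the support function of a compact convex set $\widehat C\subset\R^{n+1}$. This set is symmetric in $y$, and it projects onto $C$ because $\widehat p(\xi,0)=p_C(\xi)$.

Moreover, if $(\xi,y)\in\Sp^n$ with $y>0$, and $\xi=\sum t_iu_i$ is a convex combination of unit vectors, the choice $w_i=(u_i-\xi)/y$ gives
\begin{equation}\label{eq:lower}
\widehat p(\xi,y)\ge\sum_i t_i\,p_C(u_i).
\end{equation}

\begin{proposition}\label{prop:lift}
Let $C$ be smooth, with $W_C\in\Gamma$ and $0\in C\subset dB$. Let $U=(\xi,y)\in\Sp^n$ with $y>0$.
\begin{itemize}
\item[(i)] For every $V\in U^\perp$, we have $\ \widehat p(U+V)+\widehat p(U-V)-2\widehat p(U)\le 2d\,y^{-2}|V|^2$.
\item[(ii)] If $\widehat p$ is twice differentiable at $U$, then $W_{\widehat C}(U)\in\widehat\Gamma$.
\end{itemize}
\end{proposition}

\begin{proof}
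The argument has three steps.

\step{First step:} We find a ball that touches $\widehat C$ from outside. The upper boundary of the convex hull of $\{(u,p_C(u))\ |\ u\in\Sp^{n-1}\}$ is the graph of a concave function on $B$. Let $\ell(x)=R+b\cdot x$ be an affine function supporting it at the interior point $\xi$. Then $p_C\le\ell$ on $\Sp^{n-1}$, and there are finitely many unit vectors $u_i$ and weights $t_i>0$ such that
$$\sum_i t_i=1,\qquad\sum_i t_iu_i=\xi,\qquad p_C(u_i)=\ell(u_i).$$
Since $p_C\ge0$, we have $|b|\le R$. Hence $R(1-|\xi|)\le\ell(\xi)\le d$, so that $R\le2d/y^2$.

Translating $C$ by $-b$ changes $\widehat p$ by a linear function, which affects neither (i) nor (ii). We may therefore assume that $b=0$. By \eqref{eq:upper} and \eqref{eq:lower}, the functions
$$q:=R\,|\cdot|-p_C\qquad\text{and}\qquad\widehat q:=R\,|\cdot|-\widehat p$$
are nonnegative, with $q(u_i)=0$ and $\widehat q(U)=0$. The left-hand side of (i) is then at most $2R(\sqrt{1+|V|^2}-1)\le R|V|^2$, which proves (i).

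For (ii), we note that the gradients of $q$ at $u_i$ and of $\widehat q$ at $U$ vanish. The Hessians, restricted to $u_i^\perp$ and $U^\perp$, are
$$Q_i:=R\,\Id-W_C(u_i)\ge0\qquad\text{and}\qquad\widehat Q:=R\,\Id-W_{\widehat C}(U).$$

\step{Second step:} We construct linear contractions $T_i:U^\perp\to u_i^\perp$ such that
\begin{equation}\label{eq:contraction}
\forall V\in U^\perp,\qquad\widehat Q[V,V]\le\sum_i t_i\,Q_i[T_iV,T_iV].
\end{equation}
Write the affine hull of the $u_i$ as $c+L$, where $L$ is a linear subspace of $\R^n$ and $c\perp L$. It contains $\xi$, so $\rho^2:=1-|c|^2>0$. Identifying $\R^n$ with $\R^n\times\{0\}$, we have $|u_i-c|=|U-c|=\rho$ and $U-c\in L\times\R$.

For $V=(\zeta,\zeta_0)\in U^\perp$, let $w$ be the orthogonal projection of $\zeta$ onto $L^\perp\subset\R^n$, and put
$$T_iV:=w-\frac{w\cdot c}{\rho^2}\,(u_i-c).$$
This vector is orthogonal to $u_i$, because $w\cdot u_i=w\cdot c$ and $(u_i-c)\cdot u_i=\rho^2$. Since $V-w\in L\times\R$, the relation $V\cdot U=0$ reads $w\cdot c=-(V-w)\cdot(U-c)$. Hence
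$$|T_iV|^2=|w|^2+\frac{(w\cdot c)^2}{\rho^2}\le|w|^2+|V-w|^2=|V|^2.$$

The vector $\zeta-\sum t_iT_iV$ lies in $L$, so it equals $\sum s_iu_i$ for some numbers $s_i$ with $\sum s_i=0$. For small $\eps$, we set
$$u_i(\eps):=\frac{u_i+\eps T_iV}{|u_i+\eps T_iV|},\qquad\xi(\eps):=\sum_i(t_i+\eps s_i)\,u_i(\eps)=\xi+\eps\zeta+O(\eps^2).$$
Because $y>0$, the point of the upper hemisphere above $\xi(\eps)$ is $U(\eps)=U+\eps V+O(\eps^2)$. By \eqref{eq:lower},
$$\widehat q(U(\eps))\le\sum_i(t_i+\eps s_i)\,q(u_i(\eps)).$$
Dividing by $\eps^2/2$ and letting $\eps\to0$ gives \eqref{eq:contraction}.

\step{Third step:} Let $\Pi$ be a hyperplane of $U^\perp$, and restrict each $T_i$ to $\Pi$. Both $\Pi$ and $u_i^\perp$ have dimension $n-1$. The operator $T_i^*Q_iT_i$ has the same eigenvalues as $Q_i^{1/2}T_iT_i^*Q_i^{1/2}\le Q_i$, so its ordered eigenvalues are at most those of $Q_i$. Matching eigenvectors, we get an isometry $O_i:\Pi\to u_i^\perp$ with $T_i^*Q_iT_i\le O_i^*Q_iO_i$. Then \eqref{eq:contraction} yields
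$$W_{\widehat C}(U)|_\Pi\ \ge\ \sum_i t_i\,O_i^*\,W_C(u_i)\,O_i.$$
By \eqref{eq:gamma}, the left-hand side belongs to $\Gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{th:inequality}}

Inequality \eqref{eq:main} states that the quantity
$$\delta(C,E):=\frac{|C|}{|E|}\,G(E)-G(C)+\int(p_E-p_C)\,d\mu_C-\big(|C|-G(C)\big)\log\frac{|E|}{|C|}$$
is nonnegative. This quantity is continuous on $\K^n\times\K^n$ and invariant under translations of either body. In particular, it vanishes when $E$ is a translate of $C$.

\step{First step:} We approximate. We may assume that the origin is interior to $C$, so that $C$ is the limit of smooth bodies $K_j$ with $W_{K_j}\in\Gamma$ and $0\in K_j\subset dB$. Let $D_j:=(\widehat{K_j})^{1/j}\subset\R^{n+1}$, and let $C_j$ be the projection of $D_j$ on $\R^n$. Then $D_j$ lies in the ball of radius $d$, and $C_j\to C$.

By Proposition \ref{prop:lift} (ii), the symmetry in $y$ and Lemma \ref{lem:smoothing}, the body $D_j$ is smooth and $W_{D_j}\in\widehat\Gamma$ everywhere. Averaging Proposition \ref{prop:lift} (i) over the rotations also gives
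\begin{equation}\label{eq:local}
W_{D_j}(\xi,y)\le8d\,y^{-2}\,\Id\qquad\text{for}\ (\xi,y)\in\Sp^n\ \text{with}\ y\ge2/j.
\end{equation}

\step{Second step:} We write the terms of $\delta(C_j,E)$ as integrals over $\R^n$. Let
$$\varphi_j(\xi):=p_{D_j}(\xi,1),\qquad\beta(\xi):=\sqrt{1+|\xi|^2}.$$
Put $U=(\xi,1)/\beta(\xi)$ and let $\pi:\R^n\to U^\perp$ be the orthogonal projection, which is bijective. By homogeneity,
\begin{equation}\label{eq:hessians}
D^2\varphi_j(\xi)[v,v]=\frac{W_{D_j}(U)[\pi v,\pi v]}{\beta(\xi)},\qquad D^2\beta(\xi)[v,v]=\frac{|\pi v|^2}{\beta(\xi)}.
\end{equation}
So $\varphi_j$ and $\beta$ are potentials of $C_j$ and $B$. Write $\omega:=D^2\varphi_j$. By Lemma \ref{lem:transport}, $E$ has a potential $\psi_j$ with $\psi_j(0)=0$ and $\det D^2\psi_j=\frac{|E|}{|C_j|}\det\omega$. Omitting the index $j$, we set
$$M:=\omega^{-1/2}(D^2\beta)\,\omega^{-1/2},\qquad A:=\omega^{-1/2}(D^2\psi_j)\,\omega^{-1/2},\qquad d\gamma:=\det\omega\,d\xi.$$
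Then $\det A=|E|/|C_j|$ and, for all $r,s,t\ge0$,
\begin{equation}\label{eq:polynomial}
|rC_j+sE+tB|=\int_{\R^n}\det(r\,\Id+sA+tM)\,d\gamma.
\end{equation}

Write the cofactor matrix of $\Id+tM$ as $\sum_{k=0}^{n-1}t^kN_k$, and let
$$\Theta:=\Id-\sum_{k=1}^{n-1}a_kN_k.$$
By \eqref{eq:hessians}, the eigenvalues $\lambda_1,\dots,\lambda_n$ of $M$ are those of $W_{D_j}(U)^{-1}$. The eigenvalues of $\Theta$ are the numbers $1-F\big((\lambda_l)_{l\ne i}\big)$. Restricting $W_{D_j}(U)\in\widehat\Gamma$ to the hyperplanes spanned by its eigenvectors, we see that they are nonnegative:
\begin{equation}\label{eq:cone}
\Theta\ge0.
\end{equation}
Finally, we compare coefficients in \eqref{eq:polynomial} and use \eqref{eq:variation}. This gives $|C_j|=\int d\gamma$ and
\begin{equation}\label{eq:integrals}
\begin{aligned}
G(C_j)&=\int F(M)\,d\gamma,&\qquad\frac{|C_j|}{|E|}\,G(E)&=\int F(A^{-1}M)\,d\gamma,\\
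\int p_{C_j}\,d\mu_{C_j}&=\int\tr\Theta\,d\gamma,&\qquad\int p_E\,d\mu_{C_j}&=\int\tr(\Theta A)\,d\gamma.
\end{aligned}
\end{equation}

\step{Third step:} We prove the inequality. At a given point, we choose an orthonormal basis in which $A=\mathrm{diag}(e^{x_1},\dots,e^{x_n})$. For a non-empty proper subset $I$ of $\{1,\dots,n\}$, let $M_I>0$ be the corresponding principal minor of $M$, and let $x_I:=\sum_{i\in I}x_i$. Then
$$F(M)=\sum_Ia_{|I|}M_I,\qquad F(A^{-1}M)=\sum_Ia_{|I|}M_Ie^{-x_I},\qquad\Theta_{ii}=1-\sum_{I\not\ni i}a_{|I|}M_I.$$
It follows that
$$\sum_i\Theta_{ii}\,x_i-\sum_Ia_{|I|}M_I\,x_I=\big(1-F(M)\big)\log\det A.$$
With $\chi(x):=e^x-1-x\ge0$, we obtain the identity
$$F(A^{-1}M)-F(M)+\tr\big(\Theta(A-\Id)\big)-\big(1-F(M)\big)\log\det A=\sum_Ia_{|I|}M_I\,\chi(-x_I)+\sum_i\Theta_{ii}\,\chi(x_i).$$
We integrate it, recalling that $\det A$ is constant. By \eqref{eq:integrals} and \eqref{eq:cone},
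\begin{equation}\label{eq:deficit}
\delta(C_j,E)\ge\int_{\R^n}\sum_Ia_{|I|}M_I\,\chi(-x_I)\,d\gamma\ge0.
\end{equation}
Letting $j\to\infty$ proves \eqref{eq:main}.

\step{Fourth step:} Assume that $\delta(C,E)=0$, so that $\delta(C_j,E)\to0$. Fix $k$ with $a_k>0$ and a ball $Y\subset\R^n$.

By \eqref{eq:local}, there is $c>0$ such that all the $\lambda_i$ are at least $c$ on $Y$, for large $j$. Since $k\le n-1$, \eqref{eq:cone} then gives $a_kc^{k-1}\max_i\lambda_i\le1$. Thus $\omega$ and $\omega^{-1}$ are bounded on $Y$ uniformly in $j$, and $M_I\ge c^k$ for $|I|=k$. By \eqref{eq:deficit},
$$\int_Y\sum_{|I|=k}\chi(-x_I)\,d\xi\longrightarrow0.$$
The linear map $x\longmapsto(x_I)_{|I|=k}$ is injective, again because $1\le k\le n-1$. Hence $A\to\Id$ in measure on $Y$. In particular, $|E|=|C|$. Moreover,
$$D^2(\psi_j-\varphi_j)=\omega^{1/2}(A-\Id)\,\omega^{1/2}\ge-e_j\,\Id,\qquad\text{where}\ \ e_j:=\|\omega\|\max_i(1-e^{x_i})_+.$$
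The functions $e_j$ are uniformly bounded on $Y$ and tend to $0$ in measure, hence in $L^1(Y)$.

The functions $\psi_j$ and $\varphi_j$ are equi-Lipschitz and bounded at the origin, with $\psi_j\le p_E$ and $\varphi_j\ge p_{C_j}-d$. Along a subsequence, they converge locally uniformly to functions $\psi\le p_E$ and $\varphi\ge p_C-d$. As $Y$ is arbitrary, $\psi-\varphi$ has a nonnegative distributional Hessian on $\R^n$. It is therefore convex, and lies above an affine function $b\cdot\xi+b_0$. We get
$$\forall\xi\in\R^n,\qquad p_E(\xi)\ge p_C(\xi)+b\cdot\xi+b_0-d.$$
By homogeneity, $E\supset C+b$. The volumes being equal, $E=C+b$. \qed

\subsection{Proof of Theorem \ref{th:minkowski}}\label{ss:minkowski}

For a centered measure $\mu$, we introduce the translation invariant functional
$$J_\mu(E):=G(E)+\int p_E\,d\mu-|E|.$$
We note that $\int p_E\,d\mu\ge0$. The proof has five steps.

\step{First step:} We prove uniqueness. Let $K\in\A$ and $\mu=\mu_K$. By Theorem \ref{th:inequality},
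\begin{equation}\label{eq:minimum}
|E|=|K|\quad\Longrightarrow\quad J_\mu(K)\le J_\mu(E),
\end{equation}
with equality only for translates of $K$. By \eqref{eq:variation},
\begin{equation}\label{eq:euler}
n|K|=\sum_k(n-k)\,a_kv_k(K)+\int p_K\,d\mu.
\end{equation}
The function $\rho\longmapsto\rho^{1-n}\frac{d}{d\rho}J_\mu(\rho K)$ is strictly decreasing, and it vanishes at $1$ by \eqref{eq:euler}. So $\rho=1$ is the only maximum point of $J_\mu(\rho K)$.

Let $K'\in\A$ be another solution, and choose $\rho$ with $|\rho K'|=|K|$. Then
$$J_\mu(K)\le J_\mu(\rho K')\le J_\mu(K').$$
Exchanging $K$ and $K'$, we see that both inequalities are equalities. Hence $\rho=1$ and $K'$ is a translate of $K$.

\step{Second step:} We prove that the bodies $K\in\A$ with $\mu_K(\Sp^{n-1})\le\Lambda$ form a compact subset of $\K^n$, modulo translations. We apply \eqref{eq:euler}, and then \eqref{eq:minimum} with a ball:
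\begin{equation}\label{eq:energy}
\sum_k\frac kn\,a_kv_k(K)+\frac{n-1}n\int p_K\,d\mu_K=J_{\mu_K}(K)\le\max_{\rho>0}J_{\mu_K}(\rho B)\le c\,(1+\Lambda)^{\frac n{n-1}},
\end{equation}
where $c$ depends only on $n$ and $F$. Fix $k$ with $a_k>0$. Then $v_k(K)$ is bounded. The isoperimetric inequalities for quermassintegrals,
$$|K|\le c_n\,v_k(K)^{\frac n{n-k}},\qquad P(K)\le c_n\,v_k(K)^{\frac{n-1}{n-k}},$$
bound $|K|$ and $P(K)$ from above. The first of them, together with $n|K|\ge a_kv_k(K)$ from \eqref{eq:euler}, bounds $|K|$ from below. The inradius is at least $|K|/P(K)$, so it is bounded from below. The bound on the volume then bounds the diameter, and Blaschke's selection theorem applies.

\step{Third step:} We study the linearized equation. For a function $p$ on $\Sp^{n-1}$, let
$$W:=\nabla^2p+p\,\Id,\qquad\Mc(p):=\det W-\sum_ka_k\sigma_{n-1-k}(W).$$
Let $K$ be smooth with $F(\kappa)\le1$, let $p=p_K>0$, and let $\Lc$ be the linearization of $\Mc$ at $p$. The quantity $|K|-G(K)$ is a polynomial functional of $p$, whose gradient is $\Mc(p)$. Hence $\Lc$ is self-adjoint. It has the form $\Lc g=\tr\big(X(\nabla^2g+g\,\Id)\big)$, where $X$ has the eigenvalues
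\begin{equation}\label{eq:elliptic}
\kappa_i\,\det W\,\Big(1-F\big((\kappa_l)_{l\ne i}\big)\Big)\ge0.
\end{equation}

Let $g$ be smooth with $\int g\det W=0$. There is $\rho(\eps)=1+O(\eps^2)$ such that $\rho(\eps)(p+\eps g)$ is the support function of a body $K_\eps$ of volume $|K|$. Since $p$ is a critical point of $J_{\mu_K}$, we have
$$J_{\mu_K}(K_\eps)-J_{\mu_K}(K)=-\frac{\eps^2}2\int g\,\Lc g+O(\eps^3).$$
Thus \eqref{eq:minimum} shows that
\begin{equation}\label{eq:index}
\int g\det W=0\quad\Longrightarrow\quad\int g\,\Lc g\le0.
\end{equation}

Assume now that $F(\kappa)\le\tau$ for some $\tau<1$. Then $\Lc$ is elliptic by \eqref{eq:elliptic}. We claim that its kernel consists of the linear functions. We write $\Lc=\tau\Lc'+(1-\tau)\Lc_0$, where $\Lc'$ is the operator associated with $F/\tau$ and $\Lc_0$ is the linearization of $\det W$. The body $K$ is admissible for $F/\tau$, so $\Lc'$ satisfies \eqref{eq:index}. By a classical theorem of Hilbert (see \cite[Section 5]{KM}), $\Lc_0$ satisfies \eqref{eq:index} with equality only for linear $g$. The same is therefore true for $\Lc$.

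Let $\Lc g=0$, and write $g=g_0+sp$ with $\int g_0\det W=0$. Then
$$\int g_0\,\Lc g_0=s^2\int p\,\Lc p,\qquad\text{while}\qquad\Lc p=(n-1)\Mc(p)+\sum_kk\,a_k\sigma_{n-1-k}(W)>0.$$
Hence $s=0$ and $g_0$ is linear, as claimed.

\step{Fourth step:} Let $f$ be a positive $C^\infty$ density of a centered measure. As in the classical problem \cite{CY}, we solve $\Mc(p)=f_s:=1-s+sf$, with $W>0$, by continuity in $s\in[0,1]$. We work with functions orthogonal to the linear ones, a property that $\Mc(p)$ always has. The equation is equivalent to
\begin{equation}\label{eq:pde}
\Phi(\kappa):=F(\kappa)+f_s\,\kappa_1\cdots\kappa_{n-1}=1,
\end{equation}
so every solution has $F(\kappa)<1$. For $s=0$, a ball is a solution. By the third step and the Fredholm alternative, $\Lc:C^{2,\alpha}\to C^{0,\alpha}$ is an isomorphism between the subspaces orthogonal to linear functions. The set of parameters $s$ for which a solution exists is therefore open.

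To see that it is closed, we bound $W$. As a function of $(W,\log f_s)$, the expression $\Phi=F(W^{-1})+e^{\log f_s-\log\det W}$ is convex. Its derivative with respect to $\log f_s$ lies in $(0,1)$. The matrix $Z:=-\partial\Phi/\partial W$ is positive definite, with eigenvalues $\kappa_i^2\,\partial_i\Phi$, where $\partial_i=\partial/\partial\kappa_i$. Applying the Laplacian to \eqref{eq:pde} and using the convexity, we get
$$-\tr(Z\,\Delta W)\le|\Delta\log f_s|.$$
On the unit sphere, $\Delta W=\nabla^2\tr W+(n-1)W-(\tr W)\Id$. So, at a maximum point of $\tr W$,
$$\tr Z\cdot\tr W\le(n-1)\tr(ZW)+|\Delta\log f_s|.$$
The polynomial $\Phi$ is a nonnegative combination of $\sigma_1,\dots,\sigma_{n-1}$ and takes the value $1$. Hence $\tr(ZW)=\sum_i\kappa_i\partial_i\Phi$ lies in $[1,n-1]$, and the largest term of this sum corresponds to the largest $\kappa_i$. It follows that $\tr Z\ge\max_i\kappa_i/(n-1)$, which is bounded from below by \eqref{eq:pde}.

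Thus $\tr W$ is bounded uniformly in $s$. Since $\det W\ge f_s$, so is $W^{-1}$. This gives a $C^2$ bound on $p$ and uniform ellipticity. The Evans--Krylov and Schauder estimates \cite[Chapters 6 and 17]{GT} then bound all the derivatives of $p$. We conclude that \eqref{eq:minkowski} has a smooth admissible solution, which proves (ii).

\step{Fifth step:} Any centered measure $\mu$ is a weak limit of centered measures with positive smooth densities: it suffices to average $\mu$ over small rotations and to add a small constant. By the second step, a subsequence of the corresponding solutions converges, after translations, to some $K\in\A$, and $\mu_K=\mu$. So $K\longmapsto\mu_K$ is a continuous bijection. Its inverse is continuous by the second step, which proves (i). Assertion (iii) follows from Lemma \ref{lem:admissible} (i). \qed

\subsection{Proof of Theorem \ref{th:cheeger}}\label{ss:cheeger}\leavevmode

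\step{First step:} Let $C\in\K^n$ be of class $C^{1,1}$ with $H\le h:=P(C)/|C|$, and let
$$m^C:=\frac{h\,\Sigma_0(C)-\Sigma_1(C)}{|C|}.$$
Every Cheeger set $C=C^\Om$ is of this kind, with $m^C=m_\Om$. By Lemma \ref{lem:admissible} (ii), $C$ is admissible for $F=\sigma_1/h$. For this choice, $G(C)=|C|$ and $\mu_C=|C|\,m^C/h$. Moreover, $\int p_C\,dm^C=h$ by \eqref{eq:variation}. Theorem \ref{th:inequality} thus becomes
\begin{equation}\label{eq:cheeger}
\forall E\in\K^n,\qquad\frac{P(E)}{|E|}+\int p_E\,dm^C\ge2h,
\end{equation}
with equality exactly for the translates of $C$.

The measure $m^C$ is centered. Suppose that it is concentrated on $e^\perp$ for some $e\neq0$, and take $E=C+[0,e]$. Volume and perimeter are affine functions of the length of an added segment. So \eqref{eq:variation} gives
$$h|E|-P(E)=|C|\int p_{[0,e]}\,dm^C=0\qquad\text{and}\qquad\int p_E\,dm^C=h.$$
Then equality holds in \eqref{eq:cheeger}, although $E$ is not a translate of $C$. This contradiction shows that the conditions on $m$ are necessary.

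\step{Second step:} For $C$ as above and $\Om\in\K^n$, we claim that
\begin{equation}\label{eq:containers}
C=C^\Om\quad\Longleftrightarrow\quad C\subset\Om\ \ \text{and}\ \ p_\Om=p_C\ \text{on}\ \supp m^C.
\end{equation}
The direct implication is \eqref{eq:contact}. Conversely, the right-hand side implies that $\int p_{C^\Om}\,dm^C\le h$. Then \eqref{eq:cheeger} with $E=C^\Om$ gives $h(\Om)\ge h$, so $C$ is the Cheeger set of $\Om$.

\step{Third step:} Let $m$ be centered and not concentrated on a great subsphere. We take $F=\sigma_1$ and, for $\tau\ge0$, let $K_\tau\in\A$ be the solution of $\mu_{K_\tau}=\tau m$. By Theorem \ref{th:minkowski}, the ratio $P(K_\tau)/|K_\tau|$ is continuous in $\tau$. The body $K_0$ is a ball of radius $n-1$, for which the ratio is $n/(n-1)>1$.

Let $\tau\ge1$. Below, the constants $c_i>0$ depend only on $m$ and $n$. Comparing $K_\tau$ with one of its longest chords, and then using \eqref{eq:energy}, we find
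$$c_1\diam K_\tau\le\int p_{K_\tau}\,dm\le c_2\,\tau^{\frac1{n-1}},\qquad\text{where}\ \ c_1:=\frac12\min_{|e|=1}\int|u\cdot e|\,dm(u).$$
By \eqref{eq:euler}, $n|K_\tau|\ge c_1\tau\diam K_\tau$. Therefore
$$\frac{P(K_\tau)}{|K_\tau|}\le c_3\,\frac{(\diam K_\tau)^{n-2}}{\tau}\le c_4\,\tau^{-\frac1{n-1}}.$$
So $P(K_\tau)=|K_\tau|$ for some $\tau>0$. This body is as in the first step, and $m^{K_\tau}$ is a positive multiple of $m$. Since $m^{\rho C}=\rho^{-2}m^C$, a suitable dilate $C_m$ of $K_\tau$ satisfies $m^{C_m}=m$.

By \eqref{eq:containers}, $C_m$ is its own Cheeger set, so $m$ is a Cheeger measure. Assertion (i) follows from \eqref{eq:cheeger}. If $m_\Om=m$, then \eqref{eq:cheeger} shows that $C^\Om$ minimizes the same functional, so it is a translate of $C_m$. Together with \eqref{eq:containers}, this proves (ii). Assertion (iii) follows from Theorem \ref{th:minkowski} (ii). \qed

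\section{Discussion and applications}\label{s:discussion}

\subsection{The non-admissible case}\label{ss:cap}

Uniqueness in Theorem \ref{th:minkowski} does not always extend to $\K^n$. Cap bodies of balls, which are classical in the study of equality cases for mixed volumes \cite[Section 7.6]{Sch}, give a counterexample.

\begin{proposition}
Let $n\ge3$ and $F=\sigma_1$. If $K$ is the convex hull of $(n-1)B$ and an exterior point, then $\mu_K=0=\mu_{(n-1)B}$.
\end{proposition}
\begin{proof}
On the spherical part of $\partial K$, we have $H=1$. The vertex only contributes to $\Sigma_{n-1}(K)$, and $n-1\ge2$. Let $\alpha$ be the half-angle of the conical part. Its generators have length $l=(n-1)\cot\alpha$, and the normal is constant along each of them. At distance $s$ from the vertex, $H=(n-2)\cot\alpha/s$ and the area element is proportional to $s^{n-2}$. Each generator therefore contributes a multiple of
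$$\int_0^l\Big(1-\frac{(n-2)\cot\alpha}{s}\Big)s^{n-2}\,ds=l^{n-2}\Big(\frac l{n-1}-\cot\alpha\Big)=0.\qedhere$$
\end{proof}

\subsection{The Cheeger constant of Minkowski sums}

The first assertion below extends \eqref{eq:ftouhi} from the ball to any convex body. The inequality in the second one is known: it is obtained in \cite{Ft} as a limit of inequalities for the $p$-Laplacian. That argument does not identify the equality cases.

\begin{proposition}\label{prop:bm}
Let $\Om,\Om'\in\K^n$.
\begin{itemize}
\item[(i)] We have $\ \frac{d}{dt}\big|_{t=0^+}h(\Om+t\Om')=-\int p_{\Om'}\,dm_\Om$.
\item[(ii)] We have $\ h(\Om+\Om')^{-1}\ge h(\Om)^{-1}+h(\Om')^{-1}$, with equality if and only if $C^\Om$ and $C^{\Om'}$ are homothetic.
\end{itemize}
\end{proposition}
\begin{proof}
(i) We apply \eqref{eq:cheeger} with $C=C^\Om$ and $E=C^{\Om+t\Om'}$. By \eqref{eq:contact}, we obtain
$$h(\Om+t\Om')\ge h(\Om)-t\int p_{\Om'}\,dm_\Om.$$
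By \eqref{eq:variation}, the test set $C^\Om+t\Om'$ gives the reverse inequality up to $o(t)$.

(ii) Let $h$, $C$ and $m$ be the Cheeger constant, set and measure of $\Om+\Om'$. Applying \eqref{eq:cheeger} to the dilate of $E$ whose Cheeger ratio is $h$, we get
$$\int p_E\,dm\ge h^2\,\frac{|E|}{P(E)},$$
with equality only if $E$ is homothetic to $C$. Hence
$$h=\int(p_\Om+p_{\Om'})\,dm\ge\int(p_{C^\Om}+p_{C^{\Om'}})\,dm\ge\frac{h^2}{h(\Om)}+\frac{h^2}{h(\Om')},$$
and equality forces both Cheeger sets to be homothetic to $C$.

Conversely, assume that they are homothetic to each other. Then $C^\Om+C^{\Om'}$ is homothetic to both, and the three associated measures have the same support. By \eqref{eq:containers}, $C^\Om+C^{\Om'}$ is the Cheeger set of $\Om+\Om'$. Equality follows by scaling.
\end{proof}

\subsection{Prescribing the contact surface}

For polytopes, Theorem \ref{th:cheeger} describes how the contact surface can be shared among the facets.

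\begin{proposition}
Let $u_1,\dots,u_N$ be distinct unit vectors spanning $\R^n$, and let $\alpha_1,\dots,\alpha_N>0$. The following are equivalent:
\begin{itemize}
\item $\sum_i\alpha_iu_i=0$;
\item there is a convex polytope whose facets have outer normals $u_1,\dots,u_N$ and meet its Cheeger set in areas proportional to $\alpha_1,\dots,\alpha_N$.
\end{itemize}
This polytope is unique up to homotheties.
\end{proposition}
\begin{proof}
Let $\Om$ be a polytope with facets $\Pi_i$ and normals $u_i$. We have $H=0$ almost everywhere on $\partial C^\Om\cap\Pi_i$, so
$$m_\Om=\frac{h(\Om)}{|C^\Om|}\sum_i\Ha^{n-1}(\partial C^\Om\cap\Pi_i)\,\delta_{u_i}.$$
This measure is centered, so the first condition is necessary. If it holds, we take $m=\sum_i\alpha_i\delta_{u_i}$. By Theorem \ref{th:cheeger}, the polytope $\bigcap_i\{x\cdot u_i\le p_{C_m}(u_i)\}$ has Cheeger measure $m$. In particular, every $u_i$ is one of its facet normals. Any other solution has Cheeger measure $m$ after a dilation, and is then a translate of this polytope by Theorem \ref{th:cheeger} (ii).
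\end{proof}

\section{Other functionals and generalizations}\label{s:general}

\subsection{Cheeger problems for quermassintegrals}

For $1\le k\le n-1$ and $\Om\in\K^n$, let
$$h_k(\Om):=\inf\left\{\frac{v_k(E)}{|E|}\ \Big|\ E\in\K^n,\ E\subset\Om\right\}.$$
Thus $h_1=h$, while $h_{n-1}$ compares mean width with volume. The uniqueness theorem of \cite{AC} and Proposition \ref{prop:bm} (ii) extend to all these problems.

\begin{proposition}
The infimum $h_k(\Om)$ is attained by exactly one convex body $C_k^\Om$. For $\Om,\Om'\in\K^n$, we have
$$h_k(\Om+\Om')^{-1/k}\ge h_k(\Om)^{-1/k}+h_k(\Om')^{-1/k},$$
with equality if and only if $C_k^\Om$ and $C_k^{\Om'}$ are homothetic.
\end{proposition}
\begin{proof}
We first construct an admissible minimizer. For $\eps>0$, let $C_\eps$ minimize $(v_k+\eps v_{n-1})/|\cdot|$ among the convex bodies contained in $\Om$, and let $\lambda_\eps$ be the minimum. It is attained because $v_k(E)/|E|\ge c\,|E|^{-k/n}$, which keeps the volumes away from $0$.

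Let $g$ be a continuous function on $\Sp^{n-1}$ that is negative on $\{p_{C_\eps}=p_\Om\}$. For small $s>0$, the body
$$E_s:=\{x\ |\ x\cdot u\le p_{C_\eps}(u)+sg(u)\ \text{for all}\ u\in\Sp^{n-1}\}$$
is contained in $\Om$. By Alexandrov's lemma \cite[Section 7.5]{Sch}, $E_s\to C_\eps$ and $|E_s|=|C_\eps|+s\int g\,d\Sigma_0(C_\eps)+o(s)$. For $1\le l\le n-1$, we have
$$v_l(E_s)-v_l(C_\eps)=\int_0^1\!\!\int(p_{E_s}-p_{C_\eps})\,d\Sigma_l\big((1-t)C_\eps+tE_s\big)\,dt\le s\int g\,d\Sigma_l(C_\eps)+o(s).$$
By minimality, $g$ has a nonpositive integral against $(\lambda_\eps\Sigma_0-\Sigma_k-\eps\Sigma_{n-1})(C_\eps)$. So this measure is nonnegative and concentrated on $\{p_{C_\eps}=p_\Om\}$. Since $\Sigma_{n-1}$ is the spherical measure, Lemma \ref{lem:admissible} (i) shows that $C_\eps$ is admissible for $\sigma_k/\lambda_\eps$.

As $\eps\to0$, we have $\lambda_\eps\to\lambda:=h_k(\Om)$, and a subsequence of $(C_\eps)$ converges to a minimizer $C$. Being the limit of $(\lambda_\eps/\lambda)^{1/k}C_\eps$, the body $C$ is admissible for $F=\sigma_k/\lambda$. It also satisfies $\int(p_\Om-p_C)\,d\mu_C=0$. Since $G(C)=|C|$ and $\int p_C\,d\mu_C=k|C|$, Theorem \ref{th:inequality} gives
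\begin{equation}\label{eq:quermass}
\forall E\in\K^n,\qquad\frac{v_k(E)}{\lambda|E|}+\frac1{|C|}\int p_E\,d\mu_C\ge1+k,
\end{equation}
with equality only for translates of $C$.

Every minimizer gives equality, so it has the form $C+b\subset\Om$. Then $b\cdot u\le0$ on $\supp\mu_C$. As $\mu_C$ is centered, it is concentrated on $b^\perp$. As in the first step of Section \ref{ss:cheeger}, the body $C+[0,b]$ then gives equality in \eqref{eq:quermass}. Hence $b=0$.

Finally, dilating $E$ in \eqref{eq:quermass} gives
$$\frac1{k|C|}\int p_E\,d\mu_C\ge\left(\frac{\lambda|E|}{v_k(E)}\right)^{1/k},$$
with equality only if $E$ is homothetic to $C$. Inequality \eqref{eq:quermass} also shows that $C$ is the minimizer in every convex body that contains it and has the same support function on $\supp\mu_C$. With these two facts, the proof of Proposition \ref{prop:bm} (ii) applies unchanged.
\end{proof}

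\subsection{An inequality of Alexandrov--Fenchel type}

Let $V$ denote the mixed volume, and let $C[j]$ stand for $j$ copies of $C$. If $H\le1$ on $\partial C$, then $B$ is a Minkowski summand of $C$, but for $n\ge4$ the ball $(n-2)B$ need not be one. The formal inner parallel body $C-(n-2)B$ may then fail to be convex. It can nevertheless be used in the Alexandrov--Fenchel inequality, as follows.

\begin{proposition}
Let $n\ge3$ and let $C\in\K^n$ be of class $C^{1,1}$ with $H\le1$. For $K,L\in\K^n$, set
$$\mathcal B(K,L):=V(K,L,C[n-2])-(n-2)\,V(K,L,C[n-3],B).$$
Then $\mathcal B(K,L)\ge0$ and $\mathcal B(K,L)^2\ge\mathcal B(K,K)\,\mathcal B(L,L)$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:admissible} (ii) and approximation, we may assume that the three bodies are smooth and contain the origin. Let $\Lc$ be the operator of Section \ref{ss:minkowski} at $p_C$, for $F=\sigma_1$. It is the Hessian of $|\cdot|-P$, so
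$$n(n-1)\,\mathcal B(K,L)=\int p_K\,\Lc p_L.$$
This is nonnegative by \eqref{eq:elliptic}. By \eqref{eq:index}, the form $\int g\,\Lc g$ is not positive definite on any two-dimensional space. Its Gram matrix on $(p_K,p_L)$, whose diagonal is nonnegative, therefore has a nonpositive determinant.
\end{proof}

\section{Conclusion}

Once localized on the sphere, the derivative of the Cheeger constant along parallel bodies determines the Cheeger set of a convex body up to translations, and it is subject only to Minkowski's two conditions. This extends the planar parametrization of \cite{KLR} to every dimension. The description goes through an elliptic equation, and we do not claim a closed formula for $h$.

The lifting of Proposition \ref{prop:lift} uses only the properties \eqref{eq:gamma}, so it applies to other curvature constraints as well. The transport argument, on the other hand, needs the leading term of \eqref{eq:minkowski} to be the surface area measure. We leave open whether uniqueness persists when the leading term is an area measure of lower order.

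\end{document}
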